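\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HS}{\mathsf{H}}
\newcommand{\ZS}{\mathsf{Z}}
\newcommand{\TS}{\mathsf{T}}
\newcommand{\LS}{\mathsf{L}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\FE}{\mathcal{F}}
\newcommand{\WC}{\mathfrak{W}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bv}{\boldsymbol{v}}
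\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\xb}{\overline{x}}
\newcommand{\vb}{\overline{\boldsymbol{v}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\Pas}{\text{\normalfont$\PP$-a.s.}}
\DeclareMathOperator{\proj}{proj}

\title{A Stochastic Weak-to-Strong Convergence Principle\\
for Best Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Haugazeau method requires each of its random
half-spaces to contain the solution set almost surely. We remove this
requirement. Any stochastic quasi-Fej\'er step, in particular a cut
that is valid only in conditional expectation, is turned into an
algorithm that has summable residuals and converges strongly almost
surely. For such cuts the convergence also holds in the mean square
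and, under the usual cluster point condition, the limit is a solution
within any prescribed mean square distance of the best approximation.
A variant returns the best approximation itself when the cuts happen
to be exact. We prove that no method based on cuts valid in
conditional expectation can guarantee both vanishing residuals and the
exact limit, and that the exact limit is attainable once the first
guarantee is dropped. The results are applied to random
block-coordinate methods for common fixed point problems.
\end{abstract}

\section{Introduction}

We work in a separable real Hilbert space $\HS$ and on a complete
probability space $(\Omega,\FE,\PP)$ carrying a filtration
$(\FE_n)_{n\in\NN}$, and we write $\EE_n=\EE(\,\cdot\mid\FE_n)$. Given
a nonempty closed convex set $\ZS\subset\HS$ and
$x_0\in L^2(\Omega,\FE_0,\PP;\HS)$, we set
\[
\xb=\proj_{\ZS}x_0\quad\text{and}\quad d=\norm{\xb-x_0}.
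\]

Haugazeau's method \cite{Haug68} reaches $\xb$ by means of
half-spaces. Let $\HS(x,y)=\{z\in\HS\mid\scal{z-y}{x-y}\leq0\}$, and
let $\mathsf{Q}(x,y,z)$ be the projection of $x$ onto
$\HS(x,y)\cap\HS(y,z)$, or $y$ if this intersection is empty. The
abstract form of the method \cite{Comb00} underlies the weak-to-strong
principle of Bauschke and Combettes \cite{Baus01}, which converts
weakly convergent Fej\'er monotone algorithms into strongly convergent
ones. Madariaga \cite{Mada26} recently studied the random iteration
\begin{equation}\label{e:Q}
r_n=x_n+\lambda_n(a_n-x_n),\qquad x_{n+1}=\mathsf{Q}(x_0,x_n,r_n),
\end{equation}
where $\lambda_n\in\left]0,1\right]$ and $\ZS\subset\HS(x_n,a_n)$
$\Pas$ These conditions make the cuts \emph{exact}, that is,
\begin{equation}\label{e:exact}
(\forall n\in\NN)\quad\ZS\subset\HS(x_n,r_n)\quad\Pas
\end{equation}
His main result \cite[Theorem~3.1]{Mada26} states that the iterates
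are bounded, that
\begin{equation}\label{e:sums}
\sum_{n\in\NN}\EE\norm{r_n-x_n}^2<+\infty\quad\text{and}\quad
\sum_{n\in\NN}\EE\norm{x_{n+1}-x_n}^2<+\infty,
\end{equation}
and that $x_n\to\xb$ almost surely and in $L^2$ if the weak cluster
points lie in $\ZS$. In applications, this last hypothesis is deduced
from \eqref{e:sums}.

Many stochastic methods violate \eqref{e:exact}. For instance, updating
a random block of coordinates gives cuts that are only \emph{valid in
the mean}, that is,
\begin{equation}\label{e:mean}
(\forall n\in\NN)(\forall z\in\ZS)\quad
\EE_n\scal{z-r_n}{x_n-r_n}\leq0\quad\Pas
\end{equation}
With noisy evaluations or large random relaxations, what remains is
the stochastic quasi-Fej\'er inequality
\begin{equation}\label{e:fejer}
(\forall n\in\NN)\quad\EE_n\norm{r_n-z}^2+\vartheta_n
\leq(1+\chi_n)\norm{x_n-z}^2+\delta_n\quad\Pas,
\end{equation}
where $z\in\ZS$, $\vartheta_n\geq0$ is a residual, and $\chi_n$ and
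$\delta_n$ are summable tolerances.

Under \eqref{e:fejer} and the cluster point hypothesis, the iteration
$x_{n+1}=r_n$ converges weakly \cite{Comb25,Comb15}. Strong
convergence can fail \cite{Hund04}, and it is obtained under
compactness or regularity assumptions \cite{Comb25,Comb15,Pisc26}.
Stochastic versions of Halpern's iteration \cite{Halp67} converge to
$\xb$ in particular settings, such as smooth convex minimization
\cite{Cola26} and averages of nonexpansive operators sampled with
growing batches \cite{Iidu26}. However, as noted in
\cite[Section~1]{Mada26}, no stochastic counterpart of the
weak-to-strong principle is available. The iteration \eqref{e:Q} does
not provide one, since it can stall outside $\ZS$ under \eqref{e:mean}
(Example~\ref{ex:1}).

We obtain such a principle by replacing $\mathsf{Q}$ with projections
onto balls in a product space. Set $\mu_j=2^{-j-1}$ for $j\in\NN$, and
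let $\bH$ be the Hilbert space of sequences $\bv=(v_j)_{j\in\NN}$ in
$\HS$ such that $\norm{\bv}^2=\sum_j\mu_j\norm{v_j}^2<+\infty$. Define
\[
\LS\colon\bH\to\HS\colon\bv\mapsto\sum_{j\in\NN}\mu_jv_j
\quad\text{and}\quad
\bC_m=\bigl\{\bv\in\bH\mid
\norm{v_j}\leq2^{-j}\ \text{for}\ 1\leq j\leq m\bigr\}.
\]
Note that $\LS^*x=(x,x,\ldots)$.

\begin{algorithm}\label{algo:1}
Let $(m_n)_{n\in\NN}$ be a nondecreasing unbounded sequence in $\NN$,
and set $\bv_0=\boldsymbol{0}$ and $\rho_0=0$. Iterate
\begin{equation}\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{take}\;r_n\in L^2(\Omega,\FE_{n+1},\PP;\HS)\\
\by_n=\bv_n+\LS^*(r_n-x_n)\\
\bw_n=\proj_{\bC_{m_{n+1}}}\by_n\\
\text{compute the radius}\;\rho_{n+1}\\
\bv_{n+1}=\proj_{\{\bv\in\bH\,\mid\,\norm{\bv}\leq\rho_{n+1}\}}\bw_n\\
x_{n+1}=x_0+\LS\bv_{n+1},
\end{array}
\right.
\end{array}
\end{equation}
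where one of the following two rules is used throughout:
\begin{align}
\rho_{n+1}&=\rho_n+\varepsilon\max\{\norm{\bw_n}-\rho_n,0\},
\quad\text{with}\;\varepsilon\in\left]0,1/2\right]\;\text{fixed};
\tag{A}\label{A}\\
\rho_{n+1}&=\bigl(\rho_n^2+
\min\{\norm{r_n-x_n}^2,1+\norm{x_0}^2\}\bigr)^{1/2}.
\tag{B}\label{B}
\end{align}
\end{algorithm}

An iteration uses one point $r_n$, and both projections are explicit
rescalings. The components of $\bv_n$ with index $j>m_n$ coincide with
the component of index $0$. Hence $\bv_n$ is stored as $m_n+1$ vectors
of $\HS$, and $m_n$ may grow as slowly as desired. Our results are the
following.

\begin{itemize}
\item Under \eqref{e:fejer}, rule \eqref{A} makes the residuals
summable and the iterates strongly convergent almost surely, with no
hypothesis on cluster points (Theorem~\ref{t:1}). Under
\eqref{e:mean}, we also obtain \eqref{e:sums} and convergence in
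$L^2$. If the limit $x$ lies in $\ZS$, then
$\EE\norm{x-\xb}^2\leq50\sqrt{\varepsilon}\,\EE d^2$
(Corollary~\ref{c:1}).
\item Rule \eqref{B} yields the conclusions of
\cite[Theorem~3.1]{Mada26} recalled above when the cuts are exact.
When they are only valid in the mean, it still gives strong
convergence to a point of $\ZS$, almost surely and in $L^2$, under the
same cluster point hypothesis (Theorem~\ref{t:2}).
\item For cuts valid in the mean, no method guarantees both
$a_n-x_n\to0$ and the exact limit $\xb$ (Theorem~\ref{t:3}). If the
first guarantee is given up, the exact limit can be reached, under a
cluster point hypothesis weaker than that of \cite{Mada26}
(Theorem~\ref{t:4}).
\end{itemize}

Several ingredients are classical. Product spaces were introduced in
projection methods by Pierra \cite{Pier76}, and expanding truncations
are standard in stochastic approximation \cite{Chen02}. Adding an
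increment and projecting onto a ball is the discrete stop operator of
hysteresis theory, and weighted sums of stops are Prandtl--Ishlinskii
operators \cite{Krej96}. Our length estimate is modeled on the proof
that a sequence which is Fej\'er monotone with respect to a set with
nonempty interior has finite length \cite[Proposition~5.10]{Baus17}. A
related effect of dry friction gives strong convergence to approximate
critical points in \cite{Adly22}.

Section~\ref{sec:2} collects the basic estimates, Section~\ref{sec:3}
contains the convergence theorems and the impossibility result, and
Section~\ref{sec:4} treats block-coordinate methods.

\section{Notation and background}\label{sec:2}

\subsection{Notation}

We write $\to$ for strong convergence, $\rightharpoonup$ for weak
convergence, and $\WC(x_n)_{n\in\NN}$ for the set of weak sequential
cluster points of $(x_n)_{n\in\NN}$. Events are written in square
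brackets, and relations between random variables hold almost surely.
The components of $\bv_n$, $\by_n$, and $\bw_n$ are $v_{j,n}$,
$y_{j,n}$, and $w_{j,n}$. We set $\bC=\bigcap_{m\in\NN}\bC_m$. The
projectors onto $\bC_m$ and $\bC$ act componentwise. Since
$\sum_j\mu_j=1$, $\LS^*$ is an isometry and $\norm{\LS}\leq1$.

All the operations in \eqref{e:algo} are continuous, and both rules
give $\rho_n\leq\rho_{n+1}\leq\rho_n+\norm{r_n-x_n}$. By induction,
$\bv_n$, $\rho_n$, and $x_n$ are $\FE_n$-measurable and square
integrable, and
\begin{equation}\label{e:basic}
\bv_n\in\bC_{m_n},\qquad
v_{j,n}=v_{0,n}\ \text{for}\ j>m_n,\qquad
\norm{x_n-x_0}\leq\norm{\bv_n}\leq\rho_n.
\end{equation}
We set $\rho_\infty=\sup_n\rho_n$ and
\begin{gather*}
\beta_n=\norm{\bw_n-\bv_{n+1}},\qquad
\varphi_n=\sum_{j\geq1}4^{-j}\norm{y_{j,n}-w_{j,n}},\\
\xi_n=\norm{r_n-\xb}^2-\norm{x_n-\xb}^2
=2\scal{\xb-r_n}{x_n-r_n}-\norm{r_n-x_n}^2.
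\end{gather*}

\subsection{Preliminary results}

\begin{lemma}\label{l:1}
Let $(W_n)$, $(\vartheta_n)$, $(\chi_n)$, and $(\delta_n)$ be adapted
sequences of $\left[0,+\infty\right[$-valued random variables.
\begin{enumerate}
\item\label{l:1i} Suppose that $\sum_n(\chi_n+\delta_n)<+\infty$ and
that $\EE_nW_{n+1}+\vartheta_n\leq(1+\chi_n)W_n+\delta_n$ for every
$n$. Then, almost surely, $(W_n)$ has a finite limit and
$\sum_n\vartheta_n<+\infty$.
\item\label{l:1ii} Let $\tau$ be a stopping time such that
$\EE_nW_{n+1}\leq W_n+\delta_n$ on $[\tau\leq n]$ for every $n$. Then
$\sup_n\EE(1_{[\tau\leq n]}W_n)\leq
\EE(1_{[\tau<+\infty]}W_\tau)+\sum_n\EE\delta_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:1i}: This is \cite[Theorem~1]{Robb71}.

\ref{l:1ii}: Sum the inequalities
$\EE(1_{[\tau\leq n+1]}W_{n+1})\leq\EE(1_{[\tau\leq n]}W_n)
+\EE\delta_n+\EE(1_{[\tau=n+1]}W_\tau)$.
\end{proof}

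\begin{lemma}\label{l:2}
For every $n$, let $x_n\in L^2(\Omega,\FE_n,\PP;\HS)$ and
$r_n\in L^2(\Omega,\FE,\PP;\HS)$, and suppose that \eqref{e:mean}
holds. Then $\EE_n\scal{\xb-r_n}{x_n-r_n}\leq0$, that is,
$\EE_n\xi_n\leq-\EE_n\norm{r_n-x_n}^2$.
\end{lemma}
\begin{proof}
The function $z\mapsto\scal{z}{x_n-\EE_nr_n}-\EE_n\scal{r_n}{x_n-r_n}$
is continuous. Outside a null set, it is nonpositive on a countable
dense subset of $\ZS$, hence on $\ZS$. Since $\xb$ is
$\FE_n$-measurable, its value at $\xb$ is
$\EE_n\scal{\xb-r_n}{x_n-r_n}$.
\end{proof}

The next lemma shows that passing to $\bH$ and imposing the constraint
$\bC$ does not alter the best approximation problem.

\begin{lemma}\label{l:3}
There is an $\FE_0$-measurable $\bC$-valued random variable $\vb$ such
that $\LS\vb=\xb-x_0$ and, with $D=\norm{\vb}$, we have
$D^2\leq2d^2$ and
\begin{equation}\label{e:lift}
(\forall\bv\in\bC)\quad x_0+\LS\bv\in\ZS\;\Rightarrow\;
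\norm{\bv-\vb}^2\leq\norm{\bv}^2-D^2.
\end{equation}
\end{lemma}
\begin{proof}
The function $h\colon s\mapsto s/2+\sum_{j\geq1}\mu_j\min\{s,2^{-j}\}$
is an increasing homeomorphism of $\left[0,+\infty\right[$. Set
$p=h^{-1}(d)(\xb-x_0)/d$ if $d>0$ and $p=0$ otherwise, and let
$\vb=\proj_{\bC}(\LS^*p)$. The vector $\LS\vb$ is a nonnegative
multiple of $p$ with norm $h(\norm{p})=d$. Hence $\LS\vb=\xb-x_0$. If
$\bv\in\bC$ and $x_0+\LS\bv\in\ZS$, the variational inequalities that
characterize $\vb$ and $\xb$ give
\[
\scal{\bv-\vb}{\vb}\geq\scal{\bv-\vb}{\LS^*p}
=\scal{x_0+\LS\bv-\xb}{p}\geq0,
\]
which is \eqref{e:lift}. Applying \eqref{e:lift} to
$\widehat{\bv}=(2(\xb-x_0),0,0,\ldots)$ yields
$D^2\leq\norm{\widehat{\bv}}^2=2d^2$.
\end{proof}

From now on, $\vb$, $\widehat{\bv}$, and $D$ are as above, and
\[
\bz_t=(1-t)\vb+t\widehat{\bv}\quad(0\leq t\leq1),\qquad
\tau=\inf\{n\in\NN\mid\rho_n>D\}.
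\]
Thus $\tau\geq1$ is a stopping time and
$\LS(\bv_n-\bz_t)=x_n-\xb$. Moreover, for $j\geq1$, the $j$th
component of $\bz_t$ has norm at most $(1-t)2^{-j}$.

\begin{lemma}\label{l:4}
Let $t\in[0,1]$ and $n\in\NN$. Each path of Algorithm~\ref{algo:1} has
the following properties.
\begin{enumerate}
\item\label{l:4i}
$\norm{\bw_n-\bz_t}^2+t\varphi_n\leq\norm{\bv_n-\bz_t}^2+\xi_n$.
\item\label{l:4ii}
$\norm{\bv_{n+1}-\bz_t}^2+\beta_n^2+2\beta_n(\rho_{n+1}-\norm{\bz_t})
\leq\norm{\bw_n-\bz_t}^2$.
\item\label{l:4iii}
If $\rho_\infty<+\infty$ and $\sum_n(\beta_n+\varphi_n)<+\infty$, then
$(x_n)_{n\in\NN}$ converges strongly.
\item\label{l:4iv}
If $x\in\WC(x_n)_{n\in\NN}\cap\ZS$, then
$\norm{x-\xb}^2\leq\rho_\infty^2-D^2$.
\item\label{l:4v}
$\sum_n\norm{x_{n+1}-x_n}^2\leq2\sum_n\norm{r_n-x_n}^2+2\rho_\infty^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In any Hilbert space, the projection $w$ of a point $y$ onto the
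closed ball with center $0$ and radius $s$ satisfies
$\scal{y-w}{w}=s\norm{y-w}$. Hence, for every $z$,
\begin{equation}\label{e:ball}
\norm{w-z}^2+\norm{y-w}^2+2\norm{y-w}(s-\norm{z})\leq\norm{y-z}^2.
\end{equation}

\ref{l:4i}: Expanding the square gives
$\norm{\by_n-\bz_t}^2=\norm{\bv_n-\bz_t}^2+\xi_n$. For
$1\leq j\leq m_{n+1}$, apply \eqref{e:ball} to the $j$th components,
for which $s-\norm{z}\geq t2^{-j}$. For the other indices,
$w_{j,n}=y_{j,n}$. It remains to sum with the weights $\mu_j$ and to
note that $2\mu_j2^{-j}=4^{-j}$.

\ref{l:4ii}: This is \eqref{e:ball} in $\bH$.

\ref{l:4iii}: Fix $j\geq1$ and set $u_n=v_{0,n}-v_{j,n}$. Since
$w_{0,n}=y_{0,n}$ and $y_{0,n}-y_{j,n}=u_n$,
\[
u_{n+1}-u_n=(v_{0,n+1}-w_{0,n})-(v_{j,n+1}-w_{j,n})+(y_{j,n}-w_{j,n}).
\]
Thus $\norm{u_{n+1}-u_n}\leq2\mu_j^{-1/2}\beta_n+4^j\varphi_n$, and
$(u_n)$ converges strongly. As $\norm{v_{j,n}}\leq2^{-j}$ for large
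$n$, we get
$\limsup_{n,n'\to+\infty}\norm{v_{0,n}-v_{0,n'}}\leq2^{1-j}$. Since
$j$ is arbitrary, $(v_{0,n})_{n\in\NN}$ is a Cauchy sequence. It
follows that each $(v_{j,n})_{n\in\NN}$ converges strongly. So does
$(x_n)$ because, by the Cauchy--Schwarz inequality,
\[
\sup_{n\in\NN}\Bigl\|x_n-x_0-\sum_{j\leq J}\mu_jv_{j,n}\Bigr\|
\leq\Bigl(\sum_{j>J}\mu_j\Bigr)^{1/2}\rho_\infty\to0
\quad\text{as}\;J\to+\infty.
\]

\ref{l:4iv}: We may assume that $\rho_\infty<+\infty$. Along a
subsequence, $x_n\rightharpoonup x$ and $\bv_n\rightharpoonup\bv$.
Then $x=x_0+\LS\bv$ and $\norm{\bv}\leq\rho_\infty$. In addition,
$\bv\in\bC$ since each $\bC_m$ is weakly closed. We conclude with
$\norm{x-\xb}\leq\norm{\bv-\vb}$ and \eqref{e:lift}.

\ref{l:4v}: Since $\norm{\bv_n}\leq\rho_{n+1}$ and projectors are
nonexpansive,
\[
\norm{x_{n+1}-x_n}\leq\norm{\bw_n-\bv_n}\leq\norm{r_n-x_n}
+\norm{\proj_{\bC_{m_{n+1}}}\bv_n-\bv_n}.
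\]
By \eqref{e:basic}, the square of the last term is at most
$\norm{v_{0,n}}^2\sum_{m_n<j\leq m_{n+1}}\mu_j$. Now use
$\norm{v_{0,n}}^2\leq2\rho_\infty^2$ and $\sum_{j\geq1}\mu_j=1/2$.
\end{proof}

\section{Convergence analysis}\label{sec:3}

\subsection{The weak-to-strong principle}

The quasi-Fej\'er inequality is needed only at the point $\xb$.

\begin{theorem}\label{t:1}
Run Algorithm~\ref{algo:1} with rule \eqref{A}. Suppose that
\eqref{e:fejer} holds for $z=\xb$, where $(\vartheta_n)$, $(\chi_n)$,
and $(\delta_n)$ are adapted, $\left[0,+\infty\right[$-valued, and
$\sum_n(\chi_n+\delta_n)<+\infty$ $\Pas$ Then:
\begin{enumerate}
\item\label{t:1i} $\rho_\infty<+\infty$ and
$\sum_n\vartheta_n<+\infty$ $\Pas$
\item\label{t:1ii} $(x_n)_{n\in\NN}$ converges strongly $\Pas$ to a
random variable $x$.
\end{enumerate}
If, in addition, $\chi_n\equiv0$ and $\eta=\sum_n\EE\delta_n<+\infty$,
then:
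\begin{enumerate}[resume]
\item\label{t:1iii}
$\sum_n\EE\vartheta_n\leq2\varepsilon^{-1}\EE d^2+\eta$.
\item\label{t:1iv} $\EE\rho_\infty^2<+\infty$ and $x_n\to x$ in
$L^2(\Omega,\FE,\PP;\HS)$.
\item\label{t:1v} If $\WC(x_n)_{n\in\NN}\cap\ZS\neq\varnothing$
$\Pas$, then $x\in\ZS$ $\Pas$ and
\[
\EE\norm{x-\proj_{\ZS}x_0}^2\leq
50\sqrt{\varepsilon}\,(\EE d^2+\eta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\kappa=(1-\varepsilon)/\varepsilon\geq1$,
$s_n=\rho_{n+1}-\rho_n$, and
\[
M_n(t)=\norm{\bv_n-\bz_t}^2+\kappa(\rho_n-\norm{\bz_t})^2.
\]
Rule \eqref{A} gives
$\beta_n=\max\{\norm{\bw_n}-\rho_{n+1},0\}=\kappa s_n$. Therefore
\[
\kappa(\rho_{n+1}-\norm{\bz_t})^2=\kappa(\rho_n-\norm{\bz_t})^2
+2\beta_n(\rho_{n+1}-\norm{\bz_t})-\kappa s_n^2.
\]
Adding this identity to Lemma~\ref{l:4}\ref{l:4i}--\ref{l:4ii}, we
obtain
\begin{equation}\label{e:energy}
M_{n+1}(t)+\kappa(\kappa+1)s_n^2+t\varphi_n\leq M_n(t)+\xi_n.
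\end{equation}
Furthermore, since $\norm{x_n-\xb}^2\leq M_n(t)$,
\begin{equation}\label{e:drift}
\EE_n\xi_n\leq\chi_nM_n(t)+\delta_n-\vartheta_n.
\end{equation}

\ref{t:1i} and \ref{t:1ii}: By \eqref{e:energy} and \eqref{e:drift},
Lemma~\ref{l:1}\ref{l:1i} applies to
$W_n=M_n(1)+\sum_{i<n}\varphi_i$. Hence $\sum_n\vartheta_n$,
$\rho_\infty$, and $\sum_n\varphi_n$ are finite almost surely. So is
$\sum_n\beta_n=\kappa\rho_\infty$, and Lemma~\ref{l:4}\ref{l:4iii}
gives the convergence.

\ref{t:1iii}: We have $M_0(0)=(\kappa+1)D^2$. Taking expectations in
\eqref{e:energy} with $t=0$ and summing yields
\begin{equation}\label{e:budget}
\sum_{n\in\NN}\EE\vartheta_n+\kappa(\kappa+1)\sum_{n\in\NN}\EE s_n^2
\leq(\kappa+1)\EE D^2+\eta.
\end{equation}
It remains to recall that $\kappa+1=\varepsilon^{-1}$ and
$D^2\leq2d^2$.

\ref{t:1iv}: Set $\Delta=\max\{\rho_\infty-D,0\}$ and
$\Gamma=\EE d^2+\eta$. On $[\tau<+\infty]$ we have
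$0<\rho_\tau-D\leq s_{\tau-1}$, and hence
\[
M_\tau(0)\leq(2D+s_{\tau-1})^2+\kappa s_{\tau-1}^2
\leq8D^2+(\kappa+2)\sum_{n\in\NN}s_n^2.
\]
On the other hand,
$\kappa\max\{\rho_n-D,0\}^2\leq1_{[\tau\leq n]}M_n(0)$. By
Lemma~\ref{l:1}\ref{l:1ii}, monotone convergence, and
\eqref{e:budget},
\[
\kappa\EE\Delta^2\leq8\EE D^2+\frac{\kappa+2}{\kappa(\kappa+1)}
\bigl((\kappa+1)\EE D^2+\eta\bigr)+\eta
\leq11\EE D^2+\tfrac52\eta\leq22\Gamma.
\]
Since $1/\kappa\leq2\varepsilon$, we get
$\EE\Delta^2\leq44\varepsilon\Gamma$. Thus $\rho_\infty\leq D+\Delta$
is square integrable. As $\norm{x_n-x}\leq2\rho_\infty$, dominated
convergence gives $x_n\to x$ in $L^2$.

\ref{t:1v}: By \ref{t:1ii}, $\WC(x_n)_{n\in\NN}=\{x\}$, so that
$x\in\ZS$. Lemma~\ref{l:4}\ref{l:4iv} gives
$\norm{x-\xb}^2\leq2D\Delta+\Delta^2$. Since $\EE D^2\leq2\Gamma$ and
$\varepsilon\leq1/2$, the Cauchy--Schwarz inequality yields
$\EE\norm{x-\xb}^2\leq(2\sqrt{88\varepsilon}+44\varepsilon)\Gamma
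\leq50\sqrt{\varepsilon}\,\Gamma$.
\end{proof}

Thus, any argument that places a weak cluster point in $\ZS$ using
only boundedness and $\sum_n\vartheta_n<+\infty$ now gives strong
convergence to a solution. We do not claim that the order
$\sqrt{\varepsilon}$ is optimal.

\begin{corollary}\label{c:1}
Run Algorithm~\ref{algo:1} with rule \eqref{A} and suppose that
\eqref{e:mean} holds. Then \eqref{e:sums} holds, and $(x_n)_{n\in\NN}$
converges strongly $\Pas$ and in $L^2$ to some $x$. If
$\WC(x_n)_{n\in\NN}\cap\ZS\neq\varnothing$ $\Pas$, then $x\in\ZS$
$\Pas$ and $\EE\norm{x-\xb}^2\leq50\sqrt{\varepsilon}\,\EE d^2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{l:2}, Theorem~\ref{t:1} applies with
$\vartheta_n=\EE_n\norm{r_n-x_n}^2$ and $\chi_n=\delta_n=0$. The
second series in \eqref{e:sums} converges by
Lemma~\ref{l:4}\ref{l:4v}.
\end{proof}

\subsection{A rule that is exact for exact cuts}

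Item \ref{t:2iii} below recovers, for Algorithm~\ref{algo:1}, the
conclusions of \cite[Theorem~3.1(iv)--(vii)]{Mada26}. Items
\ref{t:2i} and \ref{t:2ii} describe the same algorithm when
\eqref{e:exact} fails. One need not know in advance which case occurs.

\begin{theorem}\label{t:2}
Run Algorithm~\ref{algo:1} with rule \eqref{B} and suppose that
\eqref{e:mean} holds. Then:
\begin{enumerate}
\item\label{t:2i} $\EE\rho_\infty^2<+\infty$. In particular,
$\sum_n\EE\min\{\norm{r_n-x_n}^2,1\}<+\infty$, and the series
$\sum_n\norm{r_n-x_n}^2$ and $\sum_n\norm{x_{n+1}-x_n}^2$ converge
$\Pas$
\item\label{t:2ii} If $\WC(x_n)_{n\in\NN}\subset\ZS$ $\Pas$, then
$(x_n)_{n\in\NN}$ converges strongly $\Pas$ and in $L^2$ to a
$\ZS$-valued random variable.
\item\label{t:2iii} Suppose that \eqref{e:exact} holds. Then so does
\eqref{e:sums}. If, in addition,
$\WC(x_n)_{n\in\NN}\cap\ZS\neq\varnothing$ $\Pas$, then
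$x_n\to\proj_{\ZS}x_0$ $\Pas$ and in $L^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $c=1+\norm{x_0}^2$ and $W_n=\norm{\bv_n-\vb}^2+\rho_n^2$.

\ref{t:2i}: On $[\tau\leq n]$ we have $\rho_{n+1}\geq D$. On this
event, Lemma~\ref{l:4}\ref{l:4i}--\ref{l:4ii} with $t=0$ gives
$W_{n+1}\leq W_n+\xi_n+\norm{r_n-x_n}^2$, and hence
$\EE_nW_{n+1}\leq W_n$ by Lemma~\ref{l:2}. On $[\tau<+\infty]$, we have
$W_\tau\leq5\rho_\tau^2\leq5(D^2+c)$. Since
$\rho_n^2\leq D^2+1_{[\tau\leq n]}W_n$, Lemma~\ref{l:1}\ref{l:1ii}
yields $\EE\rho_\infty^2\leq\EE(6D^2+5c)<+\infty$. The other claims
follow from $\rho_\infty^2=\sum_n\min\{\norm{r_n-x_n}^2,c\}$ and
Lemma~\ref{l:4}\ref{l:4v}.

\ref{t:2ii}: Consider first a path on which $\rho_\infty\leq D$ and
$\WC(x_n)_{n\in\NN}\subset\ZS$. Every weak sequential cluster point
$\bv$ of $(\bv_n)$ satisfies $\bv\in\bC$, $x_0+\LS\bv\in\ZS$, and
$\norm{\bv}\leq D$. By \eqref{e:lift}, $\bv=\vb$. Thus
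$\bv_n\rightharpoonup\vb$ and $\norm{\bv_n}\leq\norm{\vb}$, which
implies that $\bv_n\to\vb$ and $x_n\to\xb$.

Next, since $\norm{\bz_t}\to D$ as $t\downarrow0$, the event
$[\rho_\infty>D]$ is covered by the events
\[
S_N=\bigl[\rho_N\geq\norm{\bz_{1/N}}+1/N\bigr]\in\FE_N\qquad(N\geq1).
\]
Fix $N$ and set $t=1/N$. On $S_N$ and for $n\geq N$,
Lemma~\ref{l:4}\ref{l:4i}--\ref{l:4ii} gives
\[
\norm{\bv_{n+1}-\bz_t}^2+t(\beta_n+\varphi_n)
\leq\norm{\bv_n-\bz_t}^2+\xi_n.
\]
As $\EE(1_{S_N}\xi_n)\leq0$, summing yields
$t\,\EE\bigl(1_{S_N}\sum_{n\geq N}(\beta_n+\varphi_n)\bigr)
\leq\EE\norm{\bv_N-\bz_t}^2<+\infty$. By Lemma~\ref{l:4}\ref{l:4iii},
$(x_n)$ converges strongly almost surely on $S_N$.

Altogether, $(x_n)$ converges strongly almost surely. Its limit lies
in $\ZS$ by assumption, and convergence in $L^2$ follows from
\ref{t:2i} and \eqref{e:basic} by dominated convergence.

\ref{t:2iii}: Here $\xi_n\leq-\norm{r_n-x_n}^2$, so that
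Lemma~\ref{l:4}\ref{l:4i} gives
\begin{equation}\label{e:pathwise}
\norm{\bw_n-\vb}^2+\norm{r_n-x_n}^2\leq\norm{\bv_n-\vb}^2.
\end{equation}
We show by induction that $W_n\leq D^2$. Clearly $W_0=D^2$. If
$W_n\leq D^2$, then \eqref{e:pathwise} and \eqref{B} imply that
$\norm{\bw_n-\vb}^2+\rho_{n+1}^2\leq D^2$. This settles the case
$\bv_{n+1}=\bw_n$. Otherwise,
$\bv_{n+1}=\rho_{n+1}\bw_n/\norm{\bw_n}$, and the same inequality
gives
\[
2\scal{\bw_n}{\vb}\geq\norm{\bw_n}^2+\rho_{n+1}^2
\geq2\rho_{n+1}\norm{\bw_n}.
\]
Hence $\scal{\bv_{n+1}}{\vb}\geq\rho_{n+1}^2$, that is,
$W_{n+1}\leq D^2$.

Now fix $z\in\ZS$ and set $\gamma=4(1+\norm{z}^2)$. By
\eqref{e:pathwise},
$\norm{r_n-x_n}^2\leq D^2\leq2\norm{x_0-z}^2\leq\gamma c$. Therefore
$\sum_n\norm{r_n-x_n}^2\leq\gamma\rho_\infty^2\leq\gamma D^2$, and
\eqref{e:sums} follows with Lemma~\ref{l:4}\ref{l:4v}. Finally, if
some weak cluster point lies in $\ZS$, then $\rho_\infty\geq D$ by
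Lemma~\ref{l:4}\ref{l:4iv}. Thus
$\norm{x_n-\xb}^2\leq D^2-\rho_n^2\to0$, and dominated convergence
completes the proof.
\end{proof}

\subsection{Exactness of the limit}

We first check that the update in \eqref{e:Q} had to be changed.

\begin{example}\label{ex:1}
In \eqref{e:Q}, take $\HS=\RR$, $\ZS=\{1\}$, $x_0=0$,
$\lambda_n\equiv1$, and $a_n=x_n+\theta_n(1-x_n)$. Here the $\theta_n$
are independent, equal to $2$ with probability $1/9$ and to $1/2$
otherwise, and $\FE_n=\sigma(\theta_0,\ldots,\theta_{n-1})$. Since
$\EE\theta_n=\EE\theta_n^2$, \eqref{e:mean} holds. As long as $x_n<1$,
we have $x_{n+1}=a_n$. The first time that $\theta_n=2$, we get
$x_{n+1}=2-x_n>1$. From then on the two half-spaces that define
$\mathsf{Q}$ are disjoint, and the sequence is constant. Thus it
stalls outside $\ZS$ almost surely.
\end{example}

Next, we show that no algorithm achieves Corollary~\ref{c:1} with zero
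error. Let $\HS=\RR$ and $x_0=0$, and let $u,u_0,u_1,\ldots$ be
independent and uniformly distributed on $[0,1]$. An \emph{instance}
consists of a nonempty closed interval $\ZS$ and a Borel function
$\mathsf{a}\colon\RR\times[0,1]\to\RR$ such that
$|\mathsf{a}(x,s)|\leq|x|+2$ and
\begin{equation}\label{e:inst}
(\forall x\in\RR)(\forall z\in\ZS)\quad
\int_0^1\bigl(z-\mathsf{a}(x,s)\bigr)\bigl(x-\mathsf{a}(x,s)\bigr)ds
\leq0.
\end{equation}
A \emph{method} is a sequence $(\Phi_n)_{n\in\NN}$ of Borel functions
that does not depend on the instance. It generates
$a_n=\mathsf{a}(x_n,u_n)$ and $x_{n+1}=\Phi_n(u,a_0,\ldots,a_n)$. In
particular, it may be randomized and use the entire history.

\begin{theorem}\label{t:3}
No method has both of the following properties on every instance.
\begin{enumerate}
\item\label{t:3i} $a_n-x_n\to0$ $\Pas$
\item\label{t:3ii} If $\WC(x_n)_{n\in\NN}\subset\ZS$ $\Pas$, then
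$x_n\to\proj_{\ZS}x_0$ $\Pas$
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that such a method exists. Run it first on the instance with
$\ZS=\left[2,+\infty\right[$, $\mathsf{a}(x,s)=2$ if $x<1$, and
$\mathsf{a}(x,s)=x$ if $x\geq1$. The iterates $x_n$ depend only on
$u$. By \ref{t:3i}, the set $J=\{n\in\NN\mid x_n<1\}$ is almost surely
finite. Hence there is $\gamma\in\left]0,1\right[$ such that
\[
S=\bigl[J\ \text{is finite and}\ x_n<\gamma\ \text{for every}\
n\in J\bigr]
\]
has positive probability. Now set $\ZS'=\left[\gamma,+\infty\right[$
and
\[
\mathsf{a}'(x,s)=
\begin{cases}
x,&\text{if}\;x\geq\gamma;\\
2,&\text{if}\;x<\gamma\;\text{and}\;s\leq p(x);\\
(x+\gamma)/2,&\text{if}\;x<\gamma\;\text{and}\;s>p(x),
\end{cases}
\]
where $p(x)=(\gamma-x)^2/\bigl((\gamma-x)^2+4(2-\gamma)(2-x)\bigr)$.
For $x<\gamma$, the integral in \eqref{e:inst} is a decreasing
function of $z$, whose value at $z=\gamma$ is
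\[
p(x)(2-\gamma)(2-x)-(1-p(x))(\gamma-x)^2/4=0.
\]
So $(\ZS',\mathsf{a}')$ is an instance. Let $x_n'$ and $a_n'$ be
generated on it from the same $u,u_0,u_1,\ldots$ Since
$|a_n'-x_n'|\geq(\gamma-x_n')/2$, \ref{t:3i} implies that
$\WC(x_n')_{n\in\NN}\subset\ZS'$ almost surely. By \ref{t:3ii},
$x_n'\to\gamma$ almost surely.

However, the event $S\cap[u_n\leq p(x_n)\ \text{for every}\ n\in J]$
has probability $\EE\bigl(1_S\prod_{n\in J}p(x_n)\bigr)>0$. On this
event the two runs coincide, by induction: both instances return $2$
when $n\in J$, and both return $x_n$ when $n\notin J$. Hence
$x_n'\geq1>\gamma$ for all large $n$ with positive probability, a
contradiction.
\end{proof}

If the guarantee $a_n-x_n\to0$ is dropped, the exact limit can be
obtained with Halpern's anchoring and vanishing relaxations. This is
the device used for stochastic gradients in \cite{Cola26}, and the
subsequence argument below is in the spirit of \cite{Main08}. Here no
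underlying nonexpansive operator is assumed. The cluster point
hypothesis holds in particular when $\WC(x_n)_{n\in\NN}\subset\ZS$.

\begin{theorem}\label{t:4}
Set $\alpha_n=1/(n+2)$ and $\lambda_n=(n+1)^{-3/4}$, and iterate
\begin{equation}\label{e:halp}
x_{n+1}=\alpha_nx_0+(1-\alpha_n)\bigl(x_n+\lambda_n(a_n-x_n)\bigr),
\end{equation}
where $a_n\in L^2(\Omega,\FE_{n+1},\PP;\HS)$ satisfies \eqref{e:mean}
in place of $r_n$. Set $\sigma_n=\EE_n\norm{a_n-x_n}^2$. Suppose that,
almost surely, $\ZS$ contains every weak limit of a subsequence of
$(x_n)_{n\in\NN}$ along which $\sigma_n\to0$. Then
$x_n\to\proj_{\ZS}x_0$ $\Pas$ and in $L^2$.
\end{theorem}
\begin{proof}
Set $g_n=x_n-\EE_na_n$ and $\zeta_n=a_n-\EE_na_n$. By Jensen's
inequality and Lemma~\ref{l:2},
\begin{equation}\label{e:g}
\norm{g_n}^2\leq\sigma_n\leq\scal{x_n-\xb}{g_n},
\quad\text{and hence}\quad\sigma_n\leq\norm{x_n-\xb}^2.
\end{equation}
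It follows that
$\EE_n\norm{x_n+\lambda_n(a_n-x_n)-\xb}^2\leq\norm{x_n-\xb}^2$. By
convexity and induction,
$\EE\norm{\zeta_n}^2\leq\EE\norm{x_n-\xb}^2\leq\EE d^2$.

The martingale $N_n=\sum_{i<n}\lambda_i\zeta_i$ is therefore bounded
in $L^2$. It converges strongly almost surely, and
$\sup_n\norm{N_n}$ is square integrable \cite[Chapter~3]{Hyto16}. Set
\[
e_n=\frac{1}{n+1}\sum_{i<n}(i+1)\lambda_i\zeta_i
=N_n-\frac{1}{n+1}\sum_{i\leq n}N_i.
\]
Then $e_n\to0$ almost surely and $\sup_n\norm{e_n}$ is square
integrable. By orthogonality,
$\EE\norm{e_n}^2\leq(n+1)^{-1/2}\EE d^2$, so that
$\EE\sum_n\lambda_n\norm{e_n}^2<+\infty$.

Let $q_n=x_n-e_n-\xb$. Since
$e_{n+1}=(1-\alpha_n)(e_n+\lambda_n\zeta_n)$, we have
$q_{n+1}=\alpha_nq_0+(1-\alpha_n)(q_n-\lambda_ng_n)$. By \eqref{e:g},
\begin{equation}\label{e:q}
\norm{q_n-\lambda_ng_n}^2
\leq\norm{q_n}^2-\lambda_n\sigma_n+2\lambda_n\norm{e_n}\sqrt{\sigma_n}
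\leq\norm{q_n}^2-\tfrac12\lambda_n\sigma_n+2\lambda_n\norm{e_n}^2.
\end{equation}
Convexity yields
$\sup_n\norm{q_n}^2\leq d^2+2\sum_n\lambda_n\norm{e_n}^2$. Hence
$\sup_n\norm{x_n}$ is square integrable and, almost surely, $(g_n)$ is
bounded and $q_{n+1}-q_n\to0$. Next, \eqref{e:q} and the inequality
$\norm{y+y'}^2\leq\norm{y}^2+2\scal{y'}{y+y'}$ give
\begin{equation}\label{e:xu}
\norm{q_{n+1}}^2\leq(1-\alpha_n)\norm{q_n}^2+\alpha_nb_n
+2\lambda_n\norm{e_n}^2,
\end{equation}
where $b_n=2\scal{q_0}{q_{n+1}}-(n+1)^{1/4}\sigma_n/2$.

Fix a path with all the above properties and suppose that
$\limsup b_n>0$. Take a subsequence along which $b_n$ stays above a
positive constant and $x_n\rightharpoonup z$. Along it
$\sigma_n\to0$, so that $z\in\ZS$, and
$\scal{q_0}{q_{n+1}}\to\scal{x_0-\xb}{z-\xb}\leq0$. This is
contradictory. Thus, given $b>0$, we have $b_n\leq b$ for large $n$.
Iterating \eqref{e:xu} from a large index $n_0$ and using
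$\prod_{n\geq n_0}(1-\alpha_n)=0$, we obtain
$\limsup\norm{q_n}^2\leq b+2\sum_{n\geq n_0}\lambda_n\norm{e_n}^2$.
Hence $q_n\to0$ and $x_n\to\xb$. Dominated convergence gives the
convergence in $L^2$.
\end{proof}

\section{Application to block-coordinate common fixed point best
approximation}\label{sec:4}

We revisit \cite[Problem~4.1]{Mada26}, now sampling the coordinates as
well as the operators. Recall that $\TS\colon\HS\to\HS$ is firmly
quasinonexpansive if $\norm{x-\TS x}^2\leq\scal{x-z}{x-\TS x}$ for
every $x\in\HS$ and every fixed point $z$ of $\TS$. We say that
$\mathsf{Id}-\TS$ is \emph{closed at $0$} if $x_n\to x$ and
$x_n-\TS x_n\to0$ imply $\TS x=x$. It is \emph{demiclosed at $0$} if
the same holds with $x_n\rightharpoonup x$.

\begin{problem}\label{p:1}
Let $\HS=\HS_1\oplus\cdots\oplus\HS_p$ be an orthogonal decomposition
with projectors $\Pi_1,\ldots,\Pi_p$. Let
$(\mathsf{K},\mathcal{K},\nu)$ be a probability space, and let
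$(\TS_k)_{k\in\mathsf{K}}$ be firmly quasinonexpansive operators such
that $(k,x)\mapsto\TS_kx$ is measurable and each $\mathsf{Id}-\TS_k$
is closed at $0$. Assuming that
\[
\ZS=\bigl\{z\in\HS\mid\TS_kz=z\ \text{for $\nu$-almost every}\
k\bigr\}\neq\varnothing,
\]
compute $\xb=\proj_{\ZS}x_0$.
\end{problem}

The set $\ZS$ is closed and convex, because the fixed point set of
each $\TS_k$ is. Let $(k_n)$ have distribution $\nu$, and let $(I_n)$
be identically distributed random subsets of $\{1,\ldots,p\}$ with
$\pi_i=\PP[i\in I_n]>0$. We assume that $x_0,k_0,I_0,k_1,I_1,\ldots$
are independent, and we let $\FE_n$ be generated by $x_0$ and
$(k_l,I_l)_{l<n}$. With $\pi=\min_i\pi_i$, set
\begin{equation}\label{e:block}
a_n=x_n+\sum_{i\in I_n}\frac{\pi}{\pi_i}\Pi_i(\TS_{k_n}x_n-x_n).
\end{equation}
Only the blocks of $\TS_{k_n}x_n$ indexed by $I_n$ are evaluated.

\begin{theorem}\label{t:5}
Consider Problem~\ref{p:1}, with $a_n$ given by \eqref{e:block}.
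\begin{enumerate}
\item\label{t:5i} Algorithm~\ref{algo:1} with $r_n=a_n$ and rule
\eqref{A} converges strongly $\Pas$ and in $L^2$ to a $\ZS$-valued
random variable $x$, and
$\EE\norm{x-\xb}^2\leq50\sqrt{\varepsilon}\,\EE d^2$.
\end{enumerate}
If each $\mathsf{Id}-\TS_k$ is demiclosed at $0$, then also:
\begin{enumerate}[resume]
\item\label{t:5ii} Algorithm~\ref{algo:1} with $r_n=a_n$ and rule
\eqref{B} converges strongly $\Pas$ and in $L^2$ to a $\ZS$-valued
random variable, which is $\xb$ if $\pi=1$.
\item\label{t:5iii} The iteration \eqref{e:halp} converges strongly
$\Pas$ and in $L^2$ to $\xb$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $g_n=x_n-\TS_{k_n}x_n$ and let $z\in\ZS$. Then
$\norm{g_n}^2\leq\scal{x_n-z}{g_n}$ almost surely. In particular,
$\norm{a_n-x_n}\leq\norm{g_n}\leq\norm{x_n-z}$, and $a_n\in L^2$ by
induction. Let $\mathcal{G}_n$ be generated by $\FE_n$ and $k_n$.
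Since $I_n$ is independent of $\mathcal{G}_n$,
\[
\EE(x_n-a_n\mid\mathcal{G}_n)=\pi g_n\quad\text{and}\quad
\EE(\norm{x_n-a_n}^2\mid\mathcal{G}_n)
=\sum_{i=1}^p\frac{\pi^2}{\pi_i}\norm{\Pi_ig_n}^2\leq\pi\norm{g_n}^2.
\]
Hence $\EE(\scal{z-a_n}{x_n-a_n}\mid\mathcal{G}_n)
\leq\pi(\scal{z-x_n}{g_n}+\norm{g_n}^2)\leq0$, and the cuts are valid
in the mean.

Conditionally on $\mathcal{G}_n$, the set $I_n$ contains the first
index that maximizes $\norm{\Pi_ig_n}$ with probability at least
$\pi$. In that case $\norm{a_n-x_n}^2\geq\pi^2\norm{g_n}^2/p$.
Therefore
\begin{equation}\label{e:R}
\EE_n\min\{\norm{a_n-x_n}^2,1\}\geq\frac{\pi^3}{p}R(x_n),
\quad\text{where}\quad
R(x)=\int_{\mathsf{K}}\min\{\norm{x-\TS_kx}^2,1\}\,\nu(dk).
\end{equation}
Now let $(y_n)$ be a sequence in $\HS$ such that $R(y_n)\to0$. Along
one subsequence, $y_n-\TS_ky_n\to0$ for $\nu$-almost every $k$. Thus,
if $y_n\to y$, then $y\in\ZS$. Under demiclosedness, the same is true
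if $y_n\rightharpoonup y$.

\ref{t:5i}: By Corollary~\ref{c:1} and \eqref{e:R}, $x_n\to x$ and
$\sum_nR(x_n)<+\infty$ almost surely. Hence $x\in\ZS$, and the
corollary gives the bound.

\ref{t:5ii}: By Theorem~\ref{t:2}\ref{t:2i} and \eqref{e:R},
$R(x_n)\to0$ almost surely. Hence $\WC(x_n)_{n\in\NN}\subset\ZS$, and
Theorem~\ref{t:2}\ref{t:2ii} applies. If $\pi=1$, then
$a_n=\TS_{k_n}x_n$, and $\HS(x_n,a_n)$ almost surely contains a
countable dense subset of $\ZS$. Thus \eqref{e:exact} holds and
Theorem~\ref{t:2}\ref{t:2iii} applies.

\ref{t:5iii}: By \eqref{e:R}, $R(x_n)\to0$ along every subsequence
along which $\sigma_n\to0$. Hence Theorem~\ref{t:4} applies.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item The cuts \eqref{e:block} fall outside the framework of
\cite{Mada26}. For example, let $\HS=\RR^2$,
$\ZS=\{z\mid z_1+z_2\geq2\}$, $\TS_k=\proj_{\ZS}$, $x_0=0$, and
$\pi_1=\pi_2$. If $I_0=\{1\}$, then $a_0=(1,0)$ and
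$(0,2)\in\ZS\smallsetminus\HS(x_0,a_0)$.
\item The block-coordinate method of \cite[Theorem~3.2]{Comb15}
converges weakly, and strongly under the assumption that a strong
cluster point exists. Theorem~\ref{t:5} makes no compactness
assumption. Item \ref{t:5i} also dispenses with the demiclosedness
required in \cite[Theorem~4.3]{Mada26}. In particular, it covers all
continuous firmly quasinonexpansive operators.
\end{enumerate}
\end{remark}

\end{document}
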